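# Penalized SDP Relaxation of Optimal Power Flow: Worst-Case Angle Thresholds for Mesh Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Penalizing the total reactive generation often gives the semidefinite programming (SDP) relaxation of optimal power flow (OPF) a rank-1 solution. Madani, Sojoudi and Lavaei proposed this penalty and proved, under conditions on the limits, that it works when every cycle has size 3. This paper determines how far the guarantee extends to a network whose longest cycle has size $\ell$. For a lossless network, consider a KKT point of the penalized problem at which no reactive or line limit is active and the line angles sum to zero around every cycle. If these angles are below an explicit threshold $\delta_\ell\sim(12\pi/\ell)^{1/3}$, then the point is globally optimal and every solution of the relaxation has rank 1. This holds for all reactances, convex costs and positive penalty coefficients. In the worst case over the data, the threshold is exact on every weakly-cyclic graph and asymptotically exact on every graph. The counterexamples are feasible and defeat every positive penalty coefficient. Losses and active limits are covered by a more general condition involving the multipliers. We also show that no linear penalty supported on the lines improves the asymptotic threshold on a ring of identical lossless lines, and that the feedback-vertex bound on the rank is attained with arbitrarily small angles.**

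## I. Introduction

The optimal power flow (OPF) problem seeks the cheapest operating point of a power network. Its SDP relaxation solves it globally whenever the relaxation returns a rank-1 matrix [2]. Many sufficient conditions for this are known on acyclic networks, and far fewer on mesh networks [3].

The paper [1] adds a multiple of the total reactive generation to the objective. Its Theorem 8 guarantees rank 1 on weakly-cyclic networks with cycles of size 3, provided line capacities are modeled by voltage differences and certain bus limits are absent. Its experiments show that the penalty also works on networks with much longer cycles. Related penalties were developed in [4] and [5], and numerical failures are reported in [6].

The closest theoretical result is [7]. It shows that SDPs with suitable linear objectives solve the power flow equations when the voltage angles are small enough, and it describes the recoverable voltages by a matrix inequality involving the admittances. We are not aware of a published angle threshold for the penalty of [1] that is independent of the admittances, or of a matching converse.

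This work supplies both. For a lossless network with no active reactive or line limits, the worst-case threshold decays only as the cube root of the longest cycle size $\ell$. It exceeds $39^\circ$ for $\ell=100$ and $19^\circ$ for $\ell=1000$. Losses and active limits make the effective penalty vary from line to line. If it varies by a fixed factor $\Lambda>1$, and a cross term defined below vanishes, the worst-case threshold falls to about $2\pi/((\Lambda-1)\ell)$. The same examples limit other line-based penalties and show that the rank bound in [1, Theorem 7] cannot be lowered.

As in [1], the proofs study the phases of a dual matrix around cycles. Single-cycle phase conditions are familiar from matrix completion [8] and rotation averaging [9]. Here, stationarity supplies a circulation that splits the dual matrix of an arbitrary network into single-cycle pieces. The reactive penalty then cancels the phase of each piece up to third order in the angles.

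The negative results concern this relaxation and are not hardness results. Lossless power flow with fixed voltage magnitudes can be solved by a different convex program [10].

**Notations:** The symbol $\mathrm i$ is the imaginary unit, and $*$ is the conjugate transpose. The set of positive semidefinite Hermitian matrices with unit diagonal is denoted by $\mathcal E$. For an oriented line $e=(l,m)$, we write $W_e=W_{lm}$. Sums over lines count each line once. Uniqueness of a voltage vector is understood up to a common phase.

**Definitions:** Graphs are simple and connected and contain a cycle. The size of a longest cycle is $\ell$. A graph is *weakly cyclic* if no edge lies on two cycles. The least number of vertices meeting all cycles is $\eta$.

## II. Optimal Power Flow

### A. Penalized SDP relaxation

Consider a network with graph $\mathcal G$ and buses $1,\dots,n$. Line $(l,m)$ has admittance $y_{lm}=b_{lm}(\kappa_{lm}-\mathrm i)$, where $b_{lm}>0$ and $\kappa_{lm}\ge0$ is its resistance-to-reactance ratio. The network is lossless if every $\kappa_{lm}$ is zero. The net injections are

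$$P_k(\mathbf W)+\mathrm iQ_k(\mathbf W)=\sum_{m\sim k}(W_{kk}-W_{km})y_{km}^*.\tag{1}$$

Loads are absorbed into the limits and into the costs $f_k$, which are convex and differentiable. Given $\varepsilon>0$, the *penalized SDP relaxation* is

$$\begin{aligned}\min_{\mathbf W\succeq0}\quad&\sum_k f_k(P_k)+\varepsilon\sum_kQ_k\\ \text{s.t.}\quad&P_k^{\min}\le P_k\le P_k^{\max},\qquad Q_k^{\min}\le Q_k\le Q_k^{\max},\\&(V_k^{\min})^2\le W_{kk}\le(V_k^{\max})^2,\\&W_{ll}+W_{mm}-2\operatorname{Re}W_{lm}\le(\Delta V_{lm}^{\max})^2.\end{aligned}\tag{2}$$

Limits may be infinite, and $V_k^{\min}>0$. The *penalized OPF problem* is (2) with $\mathbf W=\mathbf V\mathbf V^*$.

**Definition 1.** *Let $0<\delta<\pi/2$. A vector $\mathbf V$ has angle bound $\delta$ if $V_k=|V_k|e^{\mathrm i\vartheta_k}$ for real numbers $\vartheta_k$ such that $\theta_{lm}=\vartheta_l-\vartheta_m$ satisfies $|\theta_{lm}|\le\delta$ on every line.*

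In particular, the line angles sum to zero around each cycle, and not to a nonzero multiple of $2\pi$.

### B. Effective line weights

Let $\mathbf V$ be a KKT point of the penalized OPF problem. The net multiplier of a two-sided constraint is its upper multiplier minus its lower multiplier. Define:

- $\nu_k$: the sum of $f_k'(P_k)$ and the net active-power multiplier at bus $k$.
- $\lambda_k$: the sum of $\varepsilon$ and the net reactive-power multiplier at bus $k$.
- $\mu_k$: the net voltage multiplier at bus $k$.
- $\psi_{lm}\ge0$: the multiplier of the limit on line $(l,m)$.

Stationarity says that $\mathbf A\mathbf V=0$, where the Hermitian matrix $\mathbf A$ is defined by

$$\operatorname{trace}\{\mathbf{AW}\}=\sum_k(\nu_kP_k+\lambda_kQ_k+\mu_kW_{kk})+\sum_{(l,m)}\psi_{lm}(W_{ll}+W_{mm}-2\operatorname{Re}W_{lm}).\tag{3}$$

**Definition 2.** *The effective weight of line $(l,m)$ is*

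$$\omega_{lm}=\lambda_l+\lambda_m+\kappa_{lm}(\nu_l+\nu_m)+2\psi_{lm}/b_{lm}.\tag{4}$$

*The KKT point has spread at most $\Lambda$ if all effective weights are positive and $\omega_{\max}\le\Lambda\omega_{\min}$. Its cross term is*

$$D=\frac1{\omega_{\min}}\max_C\Big|\sum_{(l,m)\in C}\kappa_{lm}(\lambda_l-\lambda_m)\Big|,\tag{5}$$

*where $C$ ranges over the oriented cycles of $\mathcal G$.*

The cross term is zero if all lines have the same ratio $\kappa_{lm}$, or if no reactive limit is active.

## III. Exactness Below the Threshold

For $\Lambda\ge1$, define

$$\Phi_\ell(\delta,\Lambda)=\max_{\substack{1\le j\le\ell/2\\0\le x\le\delta}}\left\{(\ell-j)\arctan\frac{\Lambda\big((j-1)\tan\delta+\tan x\big)}{\ell-j}-(j-1)\delta-x\right\},\tag{6}$$

where $j$ is an integer.

**Theorem 1.** *Let $\mathbf V$ be a KKT point of the penalized OPF problem with angle bound $\delta$, spread at most $\Lambda$ and cross term $D$. Suppose that*

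$$\Phi_\ell(\delta,\Lambda)+D<\pi.\tag{7}$$

*Then $\mathbf V\mathbf V^*$ solves (2), and every solution of (2) is a positive multiple of it. In particular, $\mathbf V$ solves the penalized OPF problem globally.*

*Proof:* See the Appendix. □

Since $\Phi_3<\pi$ for all $\delta$ and $\Lambda$, condition (7) is automatic when $\ell=3$ and $D=0$. These are the graphs treated in [1]. The next lemma makes the condition explicit for longer cycles.

**Lemma 1.** *Put $T=\tan\delta$. Then*

$$\Phi_\ell(\delta,1)=\max_{1\le j\le\ell/2}\left\{(\ell-j)\arctan\frac{jT}{\ell-j}-j\delta\right\}.\tag{8}$$

*This function increases strictly from $0$ to $(\ell-2)\pi/2$ on $(0,\pi/2)$. Moreover,*

$$\Phi_\ell(\delta,\Lambda)\le\frac{\ell T^3}{12}+\frac{(\Lambda-1)\ell T}{2}.\tag{9}$$

*Proof:* The function $N\arctan(a/N)$ is nondecreasing in $N$ for $a\ge0$. Take $\Lambda=1$ in (6), and put $N=\ell-j$ and $a=(j-1)T$. At an interior stationary point in $x$, we have $(a+\tan x)/N=\tan x$. The value there is

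$$(N-1)\arctan\frac a{N-1}-(j-1)\delta,$$

which is at most the value at $x=0$. The latter is zero if $j=1$, and otherwise is at most the value at $(j-1,\delta)$. The terms of (8) are nonnegative, so (8) follows.

With $q=(\ell-j)/j\ge1$, the $j$th term of (8) equals

$$\frac{\ell}{q+1}\int_0^T\frac{(1-q^{-2})t^2}{(1+t^2)(1+t^2/q^2)}\,dt\le\frac{q-1}{3q^2}\,\ell T^3\le\frac{\ell T^3}{12}.$$

This gives the monotonicity and (9) for $\Lambda=1$. The limits at the endpoints follow from (8). Finally, $\arctan$ is 1-Lipschitz, so replacing $1$ by $\Lambda$ in (6) adds at most $(\Lambda-1)jT$. □

Set $\delta_3=\delta_4=\pi/2$. For $\ell\ge5$, let $\delta_\ell$ be the root of $\Phi_\ell(\delta,1)=\pi$. Table I lists some values.

| $\ell$ | 3, 4 | 5 | 10 | 30 | 100 | 300 | 1000 |
|---|---|---|---|---|---|---|---|
| $\delta_\ell$ | 90° | 83° | 73° | 56° | 39° | 28° | 19° |

TABLE I: The threshold $\delta_\ell$, rounded down to whole degrees.

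**Corollary 1.** *Let $\mathbf V$ be a KKT point with angle bound $\delta$ at which no reactive or line limit is active. The conclusion of Theorem 1 holds in each of the following cases:*

a) *The network is lossless and $\delta<\delta_\ell$.*

b) *For all lines and buses, $\kappa_{lm}\le\bar\kappa$ and $0\le\nu_k\le\bar\nu$, where*

$$\frac{\ell\tan^3\delta}{12}+\frac{\bar\kappa\bar\nu\,\ell\tan\delta}{2\varepsilon}<\pi.$$

*Proof:* Here $\lambda_k=\varepsilon$, $\psi_{lm}=0$ and $D=0$. By (4), the spread is $1$ in case (a) and at most $1+\bar\kappa\bar\nu/\varepsilon$ in case (b). Apply Theorem 1 and Lemma 1. □

**Remark 1.** Part (a) involves no multipliers or admittances, and it permits active voltage and active-power limits. A fixed reactive demand counts as an active reactive limit. Networks with such buses are covered by Theorem 1, but not by Corollary 1.

## IV. Failure Above the Threshold

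### A. Sharpness

For a graph with chords, a counterexample must also keep the angles across the chords small. For this purpose, define

$$\Psi_\ell(\delta,\Lambda)=\max_{q\in\{1,\dots,\ell-1\}}\left\lfloor\frac{\ell}{q+1}\right\rfloor\left(q\arctan\frac{\Lambda\tan\delta}{q}-\delta\right).\tag{10}$$

**Theorem 2.** *Let $\Lambda\ge1$ and $\varepsilon>0$. Assume one of the following:*

a) *$\mathcal G$ is weakly cyclic and $\Phi_\ell(\delta,\Lambda)>\pi$.*

b) *$\mathcal G$ is arbitrary and $\Psi_\ell(\delta,\Lambda)>\pi$.*

*Then there is an instance on $\mathcal G$, with unit voltage magnitudes and no reactive or line limits, such that:*

i) *The penalized OPF problem has a unique global solution. It is a KKT point with angle bound $\delta$, spread at most $\Lambda$ and $D=0$.*

ii) *Every solution of (2) has rank at least 2.*

*If $\Lambda=1$, the instance is lossless and has these properties for all $\varepsilon>0$ at once. If $\Lambda>1$, it has $P_k^{\min}=-\infty$ for every $k$.*

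*Proof:* See the Appendix. □

Thus the constant $\pi$ in (7) cannot be raised. If $\ell\ge4$, then $\Psi_\ell(\delta,\Lambda)>\pi$ for any given $\delta$ once $\Lambda$ is large. Hence the lossy part of [1, Theorem 8] fails on every graph with a cycle of size at least 4, even at arbitrarily small angles.

Let $\delta^{\rm opt}(\mathcal G,\Lambda)$ be the supremum of those $\delta$ for which the conclusion of Theorem 1 holds for every instance on $\mathcal G$ and every KKT point with angle bound $\delta$, spread at most $\Lambda$ and $D=0$.

**Corollary 2.** *For every graph, $\delta^{\rm opt}(\mathcal G,1)\ge\delta_\ell$, with equality if $\mathcal G$ is weakly cyclic. For fixed $\Lambda$ and $\ell\to\infty$, uniformly over all graphs,*

$$\delta^{\rm opt}(\mathcal G,\Lambda)=(1+o(1))\times\begin{cases}(12\pi/\ell)^{1/3},&\Lambda=1,\\[2pt] \dfrac{2\pi}{(\Lambda-1)\ell},&\Lambda>1.\end{cases}\tag{11}$$

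*Proof:* The first statement follows from Theorem 1, Theorem 2(a) and the monotonicity in Lemma 1. The lower bounds in (11) follow from (9). For the upper bounds, use Theorem 2(b) with $\delta\to0$. If $\Lambda=1$, the term $q=2$ of (10) is $(1+o(1))\ell\delta^3/12$. If $\Lambda>1$, the term $q=1$ is $(1+o(1))(\Lambda-1)\ell\delta/2$. □

### B. Other line-based penalties

One may hope to do better by tuning the penalty to the network. Call a Hermitian matrix $\mathbf M$ *line-based* if $M_{lm}=0$ for distinct nonadjacent buses. For a vector $\mathbf V$ with unit magnitudes, say that $\mathbf M$ *recovers* $\mathbf V$ if $\mathbf V\mathbf V^*$ is the unique minimizer of $\operatorname{trace}\{\mathbf{MW}\}$ among the matrices in $\mathcal E$ with the same active injections.

**Theorem 3.** *Consider a ring of $\ell$ identical lossless lines. If one line-based matrix recovers every unit-magnitude vector with angle bound $\delta$, then $\delta\le(1+o(1))(12\pi/\ell)^{1/3}$.*

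*Proof:* See the Appendix. □

This theorem does not cover dense penalties, or penalties chosen after the injections are known.

### C. Rank of the solution

By [1, Theorem 7], the unpenalized relaxation of a feasible instance with $P_k^{\min}=Q_k^{\min}=-\infty$ has a solution of rank at most $\eta+1$. Neither small angles nor the penalty can lower this bound in general.

**Theorem 4.** *For every integer $h\ge1$ and every $\delta\in(0,\pi/2)$, there is a graph with $\eta=h$ that carries the following two instances. Both have unit voltage magnitudes, no reactive or line limits, and a feasible voltage vector with angle bound $\delta$.*

a) *A lossless instance for which, for every $\varepsilon>0$, problem (2) has a unique solution, of rank $h+1$.*

b) *A lossy instance with $P_k^{\min}=-\infty$ for which every solution of the unpenalized relaxation has rank at least $h+1$.*

*Proof:* See the Appendix. □

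## V. Conclusions

On lossless networks, at KKT points with no active reactive or line limits and no winding of the angles, the reactive-power penalty succeeds up to angles of about $(12\pi/\ell)^{1/3}$. This is asymptotically the worst-case limit on every graph. The slow decay comes from the equality of the effective line weights, since any fixed spread above 1 reduces the worst-case threshold to order $1/\ell$. The exact finite threshold has been determined for weakly-cyclic graphs. We have not determined whether it equals $\delta_\ell$ on all other graphs.

## Appendix

For $0<\alpha<\pi$ and complex numbers $x,y$, put

$$g_\alpha(x,y)=\tfrac12\cot\alpha\,|x-y|^2+\operatorname{Im}\{xy^*\}=\frac{\frac12\cos\alpha\,(|x|^2+|y|^2)-\operatorname{Re}\{e^{\mathrm i\alpha}xy^*\}}{\sin\alpha}.$$

**Lemma 2.** *Let $p\ge3$, and let $\alpha_1,\dots,\alpha_p>0$ have sum at most $\pi$. Then the Hermitian form*

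$$E(\mathbf z)=\sum_{j=1}^pg_{\alpha_j}(z_j,z_{j+1}),\qquad z_{p+1}=z_1,$$

*is positive semidefinite. If the sum is less than $\pi$, its kernel consists of the constant vectors. If the sum is $\pi$, its kernel is spanned by the all-ones vector and the vector with $z_1=1$ and $z_{j+1}=e^{2\mathrm i\alpha_j}z_j$.*

*Proof:* For $\alpha+\beta<\pi$, comparison of coefficients gives

$$g_\alpha(x,y)+g_\beta(y,z)=g_{\alpha+\beta}(x,z)+\frac{\big|y\sin(\alpha+\beta)-xe^{\mathrm i\alpha}\sin\beta-ze^{-\mathrm i\beta}\sin\alpha\big|^2}{2\sin\alpha\sin\beta\sin(\alpha+\beta)}.$$

Use this identity to eliminate $z_2,\dots,z_{p-1}$ in turn. The result is a sum of $p-2$ independent squares and the remainder

$$\tfrac12\big(\cot(\alpha_1+\dots+\alpha_{p-1})+\cot\alpha_p\big)|z_1-z_p|^2.$$

The last coefficient is positive if $\sum\alpha_j<\pi$ and zero if $\sum\alpha_j=\pi$. The kernel therefore has dimension 1 or 2, respectively. Every term of $E$ vanishes on each of the stated vectors. □

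***Proof of Theorem 1:*** By convexity, complementary slackness and $\mathbf{AV}=0$, the objective at any feasible $\mathbf W$ exceeds that at $\mathbf V\mathbf V^*$ by at least $\operatorname{trace}\{\mathbf{AW}\}$. It therefore suffices to show that $\mathbf A\succeq0$ and that $\mathbf V$ spans its kernel.

*Step 1: Decomposition into cycles.* Define $\varphi_{lm}=-\varphi_{ml}\in(-\pi/2,\pi/2)$ by

$$\omega_{lm}\tan\varphi_{lm}=\nu_m-\nu_l+\kappa_{lm}(\lambda_l-\lambda_m).\tag{12}$$

Substituting (1) into (3) gives

$$\operatorname{trace}\{\mathbf{AW}\}=\sum_kA_{kk}W_{kk}-\sum_e\frac{b_e\omega_e}{\cos\varphi_e}\operatorname{Re}\{e^{-\mathrm i\varphi_e}W_e\}.$$

Put $\alpha_{lm}=\theta_{lm}-\varphi_{lm}\in(-\pi,\pi)$ and $c_{lm}=b_{lm}\omega_{lm}|V_l||V_m|/\cos\varphi_{lm}>0$. The real and imaginary parts of $V_k^*(\mathbf{AV})_k=0$ read

$$2A_{kk}|V_k|^2=\sum_{m\sim k}c_{km}\cos\alpha_{km},\qquad\sum_{m\sim k}c_{km}\sin\alpha_{km}=0.\tag{13}$$

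Write an arbitrary vector as $u_k=V_kz_k$. The first equation in (13) yields

$$\mathbf u^*\mathbf{Au}=\sum_{(l,m)}c_{lm}\Big(\tfrac12\cos\alpha_{lm}\,|z_l-z_m|^2+\sin\alpha_{lm}\operatorname{Im}\{z_lz_m^*\}\Big).$$

Orient each line with $\alpha_e\ne0$ so that $\alpha_e>0$. By the second equation in (13), the positive numbers $c_e\sin\alpha_e$ form a circulation. Decompose it into directed simple cycles $C$ with weights $K_C>0$. Then

$$\mathbf u^*\mathbf{Au}=\sum_{\alpha_{lm}=0}\frac{c_{lm}}2|z_l-z_m|^2+\sum_CK_C\sum_{(l,m)\in C}g_{\alpha_{lm}}(z_l,z_m).\tag{14}$$

*Step 2: The phase of a cycle.* Fix a cycle $C$ in (14), of size $p\le\ell$. Along $C$ we have $\varphi_e<\theta_e\le\delta$ and $\sum_C\alpha_e=-\sum_C\varphi_e$. Let $I=\{e\in C:\varphi_e>0\}$. Summing (12) around $C$ and dividing by $\omega_{\min}$ gives

$$\sum_{C\setminus I}\tan|\varphi_e|\le\Lambda\sum_I\tan\varphi_e+D.\tag{15}$$

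If $I$ is empty, then $\sum_C\alpha_e\le D<\pi$, because $\Phi_\ell\ge0$.

Otherwise, put $S=\sum_I\varphi_e$. Then $S\le|I|\delta$, and also

$$S\le\sum_I\theta_e=-\sum_{C\setminus I}\theta_e\le(p-|I|)\delta.$$

Hence $j=\lceil S/\delta\rceil$ satisfies $j\le|I|$ and $j\le\ell/2$. Write $S=(j-1)\delta+x$ with $0<x\le\delta$. Convexity of $\tan$ on $[0,\delta]$ gives

$$\sum_I\tan\varphi_e\le\tau,\qquad\tau=(j-1)\tan\delta+\tan x.$$

The set $C\setminus I$ has at most $\ell-j$ lines. By (15) and the concavity of $\arctan$ on $[0,\infty)$,

$$\sum_C\alpha_e\le(\ell-j)\arctan\frac{\Lambda\tau+D}{\ell-j}-S\le\Phi_\ell(\delta,\Lambda)+D<\pi.$$

By Lemma 2, expression (14) is nonnegative and vanishes only if $z_l=z_m$ on every line. Since $\mathcal G$ is connected, this forces $\mathbf z$ to be constant. □

The counterexamples are built from lossless networks with weights $w_e>0$ and the function

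$$J(\mathbf W)=\sum_ew_eb_e(1-\operatorname{Re}W_e),\qquad\mathbf W\in\mathcal E.\tag{16}$$

A *critical pattern* on an oriented ring consists of numbers $w_e>0$ and $-\pi/2<\varphi_e<\theta_e<\pi/2$ such that

$$\sum_e\theta_e=0,\qquad\sum_e\varphi_e=-\pi,\qquad\sum_ew_e\tan\varphi_e=0.\tag{17}$$

Given such a pattern, set

$$\alpha_e=\theta_e-\varphi_e,\qquad b_e=\frac{\cos\varphi_e}{w_e\sin\alpha_e}.\tag{18}$$

Define prices by $\xi_1=0$ and $\xi_m-\xi_l=w_{lm}\tan\varphi_{lm}$. Let $\mathbf V$ and $\mathbf V'$ have unit magnitudes, $V_1=V_1'=1$, and line angles $\varphi_e+\alpha_e$ and $\varphi_e-\alpha_e$, respectively. These angles sum to $0$ and $-2\pi$, so both vectors exist.

**Lemma 3.** *On this ring, the minimizers of $J+\sum_k\xi_kP_k$ over $\mathcal E$ are exactly*

$$\mathbf W_t=(1-t)\mathbf V\mathbf V^*+t\mathbf V'\mathbf V'^*,\qquad0\le t\le1.$$

*The matrix $\mathbf W_t$ has rank 2 for $0<t<1$. Its active flow on line $e$ is*

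$$b_e\sin\theta_e-2t\cos^2\varphi_e/w_e.\tag{19}$$

*Proof:* Up to a constant, the function being minimized is $-\sum_e\operatorname{Re}\{e^{-\mathrm i\varphi_e}W_e\}/\sin\alpha_e$. On $\mathcal E$, this differs by a constant from $\operatorname{trace}\{\mathbf{BW}\}$, where $\mathbf u^*\mathbf{Bu}=E((u_k/V_k)_k)$. Since $\sum\alpha_e=\pi$, Lemma 2 shows that $\mathbf B\succeq0$ with kernel spanned by $\mathbf V$ and $\mathbf V'$.

The minimizers are thus the matrices in $\mathcal E$ of the form

$$a\mathbf V\mathbf V^*+t\mathbf V'\mathbf V'^*+d\,\mathbf V'\mathbf V^*+d^*\mathbf V\mathbf V'^*.$$

The diagonal constraints are $a+t+2\operatorname{Re}\{dV_k'/V_k\}=1$. The numbers $V_k'/V_k$ are at least three distinct points of the unit circle, so they are not collinear. Hence $d=0$ and $a=1-t$. Formula (19) follows from (18) and the identity $\sin(\varphi+\alpha)-\sin(\varphi-\alpha)=2\cos\varphi\sin\alpha$. □

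The next lemma produces a feasible operating point and lets us add weak lines and small resistances.

**Lemma 4.** *Consider a connected lossless network and a unit-magnitude vector $\mathbf V$ whose line angles lie in $(-\pi/2,\pi/2)$. Let $\mathbf W_t\in\mathcal E$ be continuous in $t\ge0$, with $\mathbf W_0=\mathbf V\mathbf V^*$. Suppose that, for all small $t\ge0$, $\mathbf W_t$ is the unique minimizer of $J$ among the matrices in $\mathcal E$ with its active injections. Then the following hold for every sufficiently small $t>0$:*

a) *Among the rank-1 matrices in $\mathcal E$ with these injections, $J$ has a unique minimizer $\mathbf U\mathbf U^*$. Moreover, $\mathbf U\to\mathbf V$ as $t\to0$.*

b) *Change the admittances and the coefficients of $J$ by $O(\sigma)$, possibly adding lines, and call the resulting functions $P_k^\sigma$ and $J^\sigma$. Put $s_k(\mathbf W)=P_k^\sigma(\mathbf U\mathbf U^*)-P_k^\sigma(\mathbf W)$, and consider*

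$$\min_{\mathbf W\in\mathcal E}\ J^\sigma+\frac1{2\sigma}\sum_{k\ne1}s_k\qquad\text{s.t.}\quad s_k\ge0\quad(k\ne1).\tag{20}$$

*As $\sigma\downarrow0$, all solutions of (20) converge to $\mathbf W_t$. For small $\sigma$, $\mathbf U\mathbf U^*$ is the unique best rank-1 feasible point. Both statements also hold if $s_k=0$ is imposed.*

*Proof:* Fix the phase of bus 1. At $\mathbf V$, the Jacobian of $(P_2,\dots,P_n)$ with respect to the other phases is a reduced Laplacian with positive weights $b_e\cos\theta_e$, so it is nonsingular. For small $t$, a fixed neighborhood of $\mathbf V$ therefore contains exactly one vector $\mathbf U$ with the injections of $\mathbf W_t$, and $\mathbf U\to\mathbf V$.

Suppose that another vector with those injections had no larger value of $J$, along a sequence $t\to0$. A limit point would be optimal at $t=0$ and different from $\mathbf V$. This contradicts the uniqueness of $\mathbf W_0$ and proves (a).

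For (b), note that $s_k(\mathbf W_t)=O(\sigma)$. The perturbed Jacobian is uniformly nonsingular near $\mathbf U$. Hence there is a unit-magnitude vector $\mathbf X$ near $\mathbf U$ with

$$s_k(\mathbf X\mathbf X^*)=-\frac{1-\sqrt\sigma}{\sqrt\sigma}\,s_k(\mathbf W_t)=O(\sqrt\sigma),\qquad k\ne1.$$

The matrix $(1-\sqrt\sigma)\mathbf W_t+\sqrt\sigma\,\mathbf X\mathbf X^*$ has $s_k=0$ for $k\ne1$, and its objective value tends to $J(\mathbf W_t)$. Since $J^\sigma$ is uniformly bounded on the compact set $\mathcal E$, solutions of (20) have $s_k\to0$. Each of their limit points thus has the injections of $\mathbf W_t$ and no larger value of $J$, so it equals $\mathbf W_t$.

The same argument, with $\mathbf U\mathbf U^*$ as the comparison point, shows that the best rank-1 points converge to $\mathbf U\mathbf U^*$. Near $\mathbf U$, the functions $s_2,\dots,s_n$ are coordinates in which $J^\sigma$ is Lipschitz, uniformly in $\sigma$. Once $1/(2\sigma)$ exceeds the Lipschitz constant, $\mathbf U$ is the only minimizer there. Both comparison points have $s_k=0$, so the argument also covers the equality version. □

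***Proof of Theorem 2:*** Fix a cycle $C$ of size $\ell$. If $\Lambda=1$, put $\Lambda'=1$; otherwise choose $1<\Lambda'<\Lambda$. Choose also $\delta'<\delta$. By continuity, these choices can be made so that the assumed strict inequality holds at $(\delta',\Lambda')$.

*Step 1: A critical pattern in case (a).* Take a maximizer $(j,x)$ of (6) at $(\delta',\Lambda')$. Give $j$ lines the weight $\Lambda'$ and the phases $\varphi_e=\delta',\dots,\delta',x$. Give the other $\ell-j$ lines the weight 1 and the common phase that makes $\sum w_e\tan\varphi_e=0$. Then $\sum\varphi_e<-\pi$. Multiply all the numbers $\tan\varphi_e$ by a common factor in $(0,1)$, chosen so that $\sum\varphi_e=-\pi$.

The sum $\sum\max\{\varphi_e,-\delta\}$ is negative. Indeed, it either equals $-\pi$ or is less than $j\delta-(\ell-j)\delta\le0$. We can therefore choose $\theta_e\in(\max\{\varphi_e,-\delta\},\delta)$ with sum zero.

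*Step 2: A critical pattern in case (b).* Take a maximizer $q$ of (10) at $(\delta',\Lambda')$. Note that $q\ge2$ if $\Lambda'=1$. Divide $C$ into $\lfloor\ell/(q+1)\rfloor$ consecutive blocks, where block $r$ has $q_r+1\ge q+1$ lines.

In each block, give the first line the weight $\Lambda'$ and the phase $\delta'$. Give the other lines the weight 1 and the phase $-\arctan(\Lambda'\tan\delta'/q_r)$. Then $\sum w_e\tan\varphi_e=0$ on each block, and $\sum_C\varphi_e<-\pi$. Scale the tangents as in Step 1.

The phases in block $r$ now have the form $\gamma,-\beta_r,\dots,-\beta_r$, with $q_r\tan\beta_r=\Lambda'\tan\gamma$. Since $q_r\ge2$ or $\Lambda'>1$, we have $q_r\beta_r>\gamma$. Choose $\zeta_r\in(\gamma,\min\{\delta,q_r\beta_r\})$, and let the angles $\theta_e$ on the block be

$$\zeta_r,\ -\zeta_r/q_r,\ \dots,\ -\zeta_r/q_r.$$

This is a critical pattern in which all bus angles lie in one interval of length less than $\delta$.

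*Step 3: The injections determine $t$.* We arrange that $\cos^2\varphi_e/w_e$ is not constant on $C$. If $\Lambda=1$, this is automatic: a constant $|\varphi_e|$ together with $\sum\tan\varphi_e=0$ would force $\sum\varphi_e=0$.

If $\Lambda>1$, perturb $w$ slightly within the hyperplane $\sum w_e\tan\varphi_e=0$, which has dimension at least 2. Then rescale so that $\min w_e=1$, keeping $\max w_e<\Lambda$.

Define $b_e$ by (18). By (19), different values of $t$ give different injections. Lemma 3 now shows that $\mathbf W_t$ is the unique minimizer of $J$ for its own injections.

*Step 4: Extension to $\mathcal G$.* Extend $C$ to a spanning subgraph $\mathcal H$ by attaching disjoint trees rooted on $C$. Give the tree lines $b_e=w_e=1$, and let each new bus copy the values of $\xi$, $\mathbf V$ and $\mathbf V'$ at its root.

A tree line adds $1-\operatorname{Re}W_{lm}\ge0$ to the function in Lemma 3, with equality exactly when rows $l$ and $m$ of $\mathbf W$ coincide. The conclusion of Step 3 therefore holds on $\mathcal H$, and Lemma 4 applies.

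The vector $\mathbf V$ has $|\theta_e|<\delta$ on every line of $\mathcal G$. In case (a), this is because a line outside $\mathcal H$ joins two buses with the same root. In case (b), it follows from the last sentence of Step 2. Fix $t>0$ so small that $\mathbf U$ also has angle bound $\delta$ on $\mathcal G$.

*Step 5: The OPF instance.* Give the lines outside $\mathcal H$ the values $b_e=\sigma$ and $w_e=1$, and put $\kappa_e=\sigma(w_e-1)$ on every line. Fix all voltage magnitudes at 1. Let bus 1 have the cost $\varepsilon P_1/\sigma$ and no power limits. Let every other bus have zero cost and the single limit $P_k\le P_k^\sigma(\mathbf U\mathbf U^*)$. On $\mathcal E$,

$$\sum_kQ_k=2\sum_eb_e(1-\operatorname{Re}W_e),\qquad\sum_kP_k=2\sum_e\kappa_eb_e(1-\operatorname{Re}W_e).\tag{21}$$

Up to an additive constant, the objective of (2) is therefore $2\varepsilon$ times that of (20). For small $\sigma$, Lemma 4 shows that $\mathbf U$ is the unique global solution of the penalized OPF problem. It also shows that every solution of (2) is close to $\mathbf W_t$, and so has rank at least 2.

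At $\mathbf U$, the phase gradient of $J^\sigma$ is a combination of the phase gradients of $P_2^\sigma,\dots,P_n^\sigma$, with coefficients that stay bounded as $\sigma\to0$. The voltage multipliers are free in sign. Hence $\mathbf U$ is a KKT point with $\nu_k=\varepsilon/\sigma+O(1)>0$ and $\lambda_k=\varepsilon$. Thus $D=0$, and (4) gives $\omega_e=2\varepsilon w_e+O(\sigma)$. If $\Lambda>1$, the spread is at most $\Lambda$ for small $\sigma$.

If $\Lambda=1$, the network is lossless and the spread is exactly 1. In this case, impose the active-power limits as equalities. The generation cost is then constant, so the solution sets do not depend on $\varepsilon>0$. □

***Proof of Theorem 3:*** The line-based matrices that recover every such vector form a convex set. This set is invariant under rotation of the ring and under entrywise conjugation. By averaging, we may assume that

$$\operatorname{trace}\{\mathbf{MW}\}=\text{constant}-w\sum_e\operatorname{Re}W_e\qquad\text{on }\mathcal E.$$

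The identity matrix has the same injections as the all-ones matrix, so recovery of the flat profile forces $w>0$. The penalty is thus equivalent to (16) with $w_e=1$.

Step 2 above, with $q=2$ and $\Lambda=1$, gives phases satisfying the last two equations of (17), with

$$\max_e|\varphi_e|\le(1+o(1))(12\pi/\ell)^{1/3}.$$

For large $\ell$, choose $c\in(0,1)$ so that the numbers $\alpha_e=\arcsin(c\cos\varphi_e)$ sum to $\pi$. Then $\alpha_e=O(1/\ell)$. The angles $\theta_e=\varphi_e+\alpha_e$ complete a critical pattern, and (18) gives $b_e=1/c$ on every line. A common scaling of the susceptances does not affect recovery.

By Step 3 and Lemma 4(a), there is a vector $\mathbf U$ arbitrarily close to $\mathbf V$ for whose injections the unique minimizer has rank 2. This vector is not recovered, and it has angle bound $(1+o(1))(12\pi/\ell)^{1/3}$. □

***Proof of Theorem 4:*** We attach one ring to each pair of hubs, much as the matrix completion examples in [11] attach one triangle to each edge of a clique.

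Apply Step 2 with $\Lambda=1$ and $2r$ identical blocks of three lines, where $r$ is large. On the resulting ring, buses $1$ and $3r+1$ have price 0. Their entries are $(1,1)$ in $\mathbf V$. They are $(1,-1)$ in $\mathbf V'$, because the $\alpha_e$ on half of the ring sum to $\pi/2$.

Take $h+1$ hubs. For each pair of hubs, add a copy of the ring and identify its buses $1$ and $3r+1$ with that pair. Deleting $h$ hubs leaves a forest. If a set meeting all cycles omits $a$ hubs, it must contain a non-hub bus from each of the $\binom a2$ rings between them. Its size is then at least $h+1-a+\binom a2\ge h$. Hence $\eta=h$.

The prices and the vector $\mathbf V$ agree at the hubs, so they extend to the whole network. The function $J+\sum\xi_kP_k$ is a sum over the rings, and $\mathbf V\mathbf V^*$ minimizes every summand. By Lemma 3, a matrix $\mathbf W\in\mathcal E$ is a minimizer exactly when its restriction to the ring between each pair of hubs $l,m$ equals $\mathbf W_{t_{lm}}$ for some $t_{lm}\in[0,1]$.

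In that case, the Gram vectors of each ring are fixed linear combinations of its two hub vectors. Thus $\mathbf W$ is determined by its hub submatrix $\mathbf Z$, it has the same rank as $\mathbf Z$, and $Z_{lm}=1-2t_{lm}$. Conversely, the same linear combinations extend every real positive semidefinite $\mathbf Z$ with unit diagonal to a minimizer.

Bus 2 of each ring is not a hub, and its two lines have different values of $|\varphi_e|$. By (19), its injection determines $t_{lm}$. Take every $t_{lm}=t$, so that

$$\mathbf Z=(1-2t)\mathbf 1\mathbf 1^*+2t\mathbf I.$$

For $0\le t\le1/2$, the corresponding matrix is the unique minimizer of $J$ for its injections. It has rank $h+1$ when $t>0$. For small $t>0$, Lemma 4(a) provides a feasible vector $\mathbf U$ with angle bound $\delta$. Fixing these injections proves (a), by (21).

For (b), put $\kappa_e=\sigma$ on every line and $\varepsilon=0$. Minimize $P_1$ subject to $P_k\le P_k^\sigma(\mathbf U\mathbf U^*)$ for $k\ne1$. By (21), the objective is $2\sigma$ times that of (20), up to an additive constant. For small $\sigma$, Lemma 4(b) shows that every solution has rank at least $h+1$. □
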